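# The Outage Limit of Constant-Gain Leader Estimators with Scalar Output Coupling over Unreliable Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed formation tracking relies on an estimator through which each follower reconstructs the leader's state from exchanged outputs. This paper asks how large the ratio of disconnected time to connected time may be for such an estimator. All followers use one constant gain, which may depend on the finite set of possible digraphs. No lower bound on the dwell time is known. For an observable single-output leader of order $n\ge2$ without decaying modes, we characterize exactly the supremum $r^*$ of the ratios tolerable on every network, in terms of one scalar Volterra equation. It satisfies
$$\frac{1}{\sqrt2\,(n-1)}\le r^*<\frac1{n-1},$$
and $r^*=1/\sqrt2$ when $n=2$. Above $r^*$, a single finite set of digraphs defeats every gain by periodic switching. The limit applies even to sinusoidal leaders, for which balanced networks tolerate every ratio. We also give a necessary and sufficient $L^1$ test for a growth bound to hold over all switching digraphs, for identical minimal single-input single-output agents of any order $n\ge 2$.

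## I. Introduction

Formation tracking controllers for heterogeneous agents usually have two layers. A distributed estimator supplies the leader's state, and a local regulator turns this estimate into the desired motion. Communication failures enter through the first layer. Feng and Hu [1] studied an estimator that exchanges outputs only, over digraphs that sometimes lose their leader-rooted spanning tree. Their Theorem 1 gives sufficient conditions on the average dwell time and on the ratio of disconnected to connected time. It chooses the gain by an optimization that enlarges the permitted ratio. The ratio that the best gain can tolerate was not determined.

Earlier work covers neighboring cases. Single integrators reach consensus over uniformly connected digraphs [2]. For higher-order agents, Scardovi and Sepulchre [3] use either an exchange of controller states, or passivity on balanced graphs. They also report an oscillator example in which static coupling fails. Jointly connected undirected networks are treated in [4] for marginally stable agents. Chen, Liu and Huang [5] extend this to a limited degree of instability, again for undirected follower graphs and with a dwell time. For a single loop, sufficient duration bounds appear in [6], and Chitour and Sigalotti [7] show that a small active fraction limits the decay rate of planar systems. These results do not measure the damage done by directed links that remain active during an outage.

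The contributions of this paper are as follows.

- For a scalar output, the worst case over all network sizes, topologies and weights reduces, in the strong-coupling limit, to one scalar equation (Theorem 1). This gives a necessary and sufficient counterpart of passivity for switching digraphs (Corollary 1).
- For any observable leader with observability index $\nu$, every ratio below $1/(\sqrt2(\nu-1))$ is tolerable at any exponential rate, with no dwell-time condition (Theorem 2).
- For single-output leaders of order $n\ge2$ without decaying modes, the scalar equation determines the optimal ratio over all common constant gains, including low gains tuned to the network (Theorem 3). The value is $1/\sqrt2$ for $n=2$. For larger $n$ the characterization is variational, and the explicit bounds differ by a factor $\sqrt2$.
- For the same leaders on balanced networks, the optimal ratio is $1/(n-1)$ in the nilpotent and exponentially unstable cases, and infinite in the neutrally stable case (Theorem 4).

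The necessity of an $L^1$ condition is inspired by the small-gain converses of [8], [9]. Here the perturbation must be realized by a memoryless digraph, and the followers themselves supply the memory. We also use standard facts on matrix semigroups [10] and a Lyapunov equation of the type in [11].

Section II formulates the problem. Sections III and IV treat general and balanced digraphs. Section V gives an example, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Mathematical Preliminaries

*Notation:* $|\cdot|$ is the Euclidean norm, $\rho(\cdot)$ the spectral radius, $\mathrm i$ the imaginary unit, and $D^+$ the upper right derivative. For a stacked vector $e=\mathrm{col}(e_1,\dots,e_N)$, put $\|e\|=\max_i|e_i|$. The induced matrix norm has the same symbol.

*Graph theory:* Node $0$ is the leader and nodes $1,\dots,N$ are the followers. Follower $i$ listens to node $k$ with weight $a_{ik}\ge0$. The matrix $H$ of the digraph is defined by
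$$(Hy)_i=\sum_{k=0}^Na_{ik}(y_i-y_k),\qquad y_0=0 .$$
A digraph is *rooted* if every follower is reachable from the leader. It is *balanced* if, within the follower subgraph, each node has equal incoming and outgoing weight.

**Lemma 1.** Let $\mathcal S\ni I$ be a matrix semigroup that spans $\mathbb R^{d\times d}$, with $\rho(S)\le1$ for all $S\in\mathcal S$. Then $\mathcal S$ is bounded, and each of its members is nonexpansive in the norm $V(x)=\sup_{S\in\mathcal S}|Sx|$.

*Proof.* We have $|\mathrm{tr}(SS')|\le d$ for all $S,S'\in\mathcal S$. Letting $S'$ run through a basis bounds $S$. The last assertion follows from closure under products. ∎

**Lemma 2.**

1. Every $\lambda$ with $\mathrm{Re}\,\lambda>0$ is an eigenvalue of $H$ for some directed cycle of followers with equal cycle weights and equal leader weights.
2. Let $G\not\equiv0$ be a complex rational function vanishing at infinity. Suppose that $1+\lambda G$ has no zero in $\mathrm{Re}\,s>\beta$ whenever $\mathrm{Re}\,\lambda>0$. Then $\mathrm{Re}\,G\ge0$ in this half-plane. That property implies $G(s)=a/s+O(s^{-2})$ with $a>0$. If $\beta=0$ and all poles are imaginary, it also implies $G=\sum_k a_k/(s-\mathrm i\omega_k)$ with $a_k>0$.

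*Proof.* The cycles have eigenvalues $a+b(1-e^{\pm2\pi\mathrm i/N})$ with $a,b\ge0$, and these cover the open right half-plane. The numbers $-1/\lambda$ cover the open left half-plane, so $\mathrm{Re}\,G\ge0$. The remaining claims follow by examining the argument of the leading Laurent term at infinity and at each pole. ∎

### B. Leader and Distributed Estimator

The leader obeys $\dot x_0=Ax_0$, $x_0\in\mathbb R^n$, and transmits $Cx_0$. Throughout, $(A,C)$ is observable and $C$ has full row rank. The estimator of [1] is
$$\dot\zeta_i=A\zeta_i-K\sum_{k=0}^Na_{ik}^{\sigma(t)}C(\zeta_i-\zeta_k),\qquad\zeta_0=x_0. \tag{1}$$
The errors $e_i=\zeta_i-x_0$ satisfy
$$\dot e=(I\otimes A-H_{\sigma(t)}\otimes KC)\,e. \tag{2}$$
The following assumption is used only where stated.

**Assumption 1.** The output is scalar, $n\ge2$, and every eigenvalue of $A$ has nonnegative real part.

We use observer canonical coordinates [12], absorbing an invertible change of outputs into $K$. Then $A=J+LC$, where $(J,C)$ is a direct sum of integrator chains. The length of the longest chain is the observability index $\nu$.

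*Scaling by $\theta>0$* means using $\theta t$ as the time variable and dividing the $l$th coordinate of each chain by $\theta^{l-1}$. This preserves $C$ and the form of (2), and divides all exponents by $\theta$. It replaces $A$ by a matrix $A^\theta$ that tends to $J$ as $\theta\to\infty$.

For a scalar output, write $\chi(s)=\det(sI-A)$ and $C(sI-A)^{-1}K=q(s)/\chi(s)$. The entries of $K$ are the coefficients of $q$, and
$$\det(sI-A+\lambda KC)=\chi(s)+\lambda q(s).$$
If in addition $A$ is nilpotent, then $A^\theta=J$ for all $\theta$.

### C. Unreliable Communication Network

A *network* is a finite set of weighted digraphs on the same nodes. A switching signal $\sigma$ is piecewise constant, with finitely many switches in bounded intervals. Time is *good* when the active digraph is rooted and *bad* otherwise. Let $T^c(t)$ and $T^b(t)$ be the good and bad time in $[0,t]$.

Following Assumption 1 of [1], call $\sigma$ *$r$-admissible* if there is $t_0$ such that
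$$T^b(t)-T^b(t_0)\le r\,[T^c(t)-T^c(t_0)]\qquad\text{for all }t\ge t_0 .$$
A periodic signal with $T^b\le rT^c$ over one period is $r$-admissible: take $t_0$ to maximize $T^b(t)-rT^c(t)$.

### D. Main Objective

**Definition 1.** A ratio $r$ is *tolerable* if, for every network, there is a gain $K$ such that all solutions of (2) tend to zero under all $r$-admissible signals.

**Problem 1.** Determine the supremum $r^*$ of the tolerable ratios.

**Remark 1.** The designer knows the number of followers and every possible digraph with its weights. The switching signal and its dwell time are unknown.

## III. Exact Outage Tolerance over Unreliable Digraphs

### A. Reduction to a Scalar Equation

Suppose $CK=I$, so that $Q=KC$ is a projection. Use the coordinates $y_i=Ce_i$ and $z_i=(I-Q)e_i\in\ker C$. With the gain $\kappa K$, system (2) becomes
$$\dot y_i=fy_i+gz_i-\kappa(H_\sigma y)_i,\qquad \dot z_i=hy_i+Zz_i, \tag{3}$$
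where $f,g,h,Z$ are the blocks of $A$. For large $\kappa$, a rooted digraph holds $y$ near zero. This suggests the following idealization.

**Definition 2.** An *ideal word* on $N$ followers is a finite product of factors of three types:

- $\exp[t(I\otimes A-H\otimes Q)]$, for any digraph matrix $H$, which counts as bad time $t\ge0$;
- $I\otimes\mathrm{diag}(0,e^{Zt})$, which counts as good time $t>0$;
- a *copy*, which replaces one $y_i$ by $y_k$, $0\le k\le N$, changes nothing else, and takes no time.

We call $(\alpha,\beta)$ a *rate pair* for $(A,K)$ if there is $M$, independent of $N$, such that every ideal word $\Phi$ satisfies
$$\|\Phi\|\le Me^{\beta T^b-\alpha T^c}. \tag{4}$$

A copy is the limit, as $t\to0$, of factors of the first type with a single edge of weight $t^{-2}$.

In the rest of this subsection the output is scalar and $n\ge2$. Put $\gamma(t)=ge^{Zt}h$, with Laplace transform $\hat\gamma$. A Schur complement gives
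$$q(s)=\det(sI-Z),\qquad \chi(s)/q(s)=s-f-\hat\gamma(s). \tag{5}$$
A *schedule* is a division of time into alternating good and bad intervals. Given a schedule, let $Y=0$ on the good intervals. On each bad interval, let $Y$ start from zero and solve
$$\dot Y(t)=fY(t)+|ge^{Zt}|+\int_0^t|\gamma(t-s)|\,Y(s)\,ds. \tag{6}$$

**Proposition 1.** Fix a schedule on $[0,T]$. Then $Y(T)$ is the supremum of $\|y(T)\|$ over all $N$, all ideal words with this schedule, and all initial errors with $y(0)=0$ and $\|z(0)\|\le1$.

*Proof.* Neither diffusive coupling nor copying can increase $\|y\|$. Solving for $z_i$ in (3) therefore gives, on bad intervals,
$$D^+\|y\|\le f\|y\|+|ge^{Zt}|+\int_0^t|\gamma(t-s)|\,\|y(s)\|\,ds .$$
The integrated inequality has a nonnegative Volterra kernel. Hence $\|y\|\le Y$.

For the reverse inequality, cut the bad intervals into steps $[t_l,t_l+\tau_l]$ of length at most $\tau$. Assign two followers $l^+,l^-$ to step $l$. They will always have opposite states. Choose a unit vector $z_{l^+}(0)$ with $ge^{Zt_l}z_{l^+}(0)=|ge^{Zt_l}|$.

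Let $Y_l=0$ if step $l$ begins a bad interval. Otherwise let $Y_l$ be the output of $(l-1)^+$ at time $t_l$. At that time, use copies from the leader or from the pair $(l-1)^\pm$ to set
$$y_{l^\pm}=\pm Y_l,\qquad y_{k^\pm}=\pm\,\mathrm{sgn}\,\gamma(t_k-t_l)\,Y_l\quad(k>l).$$
Use no edges during the step.

By the upper bound, all states are bounded on $[0,T]$ uniformly in the mesh. Each output thus changes by $O(\tau_l)$ during step $l$, and
$$gz_{l^+}(t_l)=|ge^{Zt_l}|+\sum_{k<l}\tau_k|\gamma(t_l-t_k)|Y_k+O(\tau).$$
Follower $l^+$ ends its step with output
$$Y_l+\tau_l\,[fY_l+gz_{l^+}(t_l)]+O(\tau_l^2).$$
This is a consistent Euler scheme for (6). It converges as $\tau\to0$ by the discrete Gronwall inequality. ∎

This construction uses more followers as the horizon grows. The next theorem shows that (6) nevertheless governs the asymptotic behavior of finite networks.

**Theorem 1.** Let the output be scalar, $n\ge2$ and $CK=1$. For real $\alpha,\beta$, consider the following statements.

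- (a) There is $M$ such that $Y(t)\le Me^{\beta T^b(t)-\alpha T^c(t)}$ for all schedules and all $t$.
- (b) $(\alpha,\beta)$ is a rate pair.
- (c) Every ideal word, on any number of followers, satisfies $\rho(\Phi)\le e^{\beta T^b-\alpha T^c}$.

Then (a) and (b) are equivalent and imply (c). If $(A,K)$ is controllable, all three are equivalent. The same holds when only words and schedules without good time are considered.

*Proof.* Step (i): (a)⇔(b). Proposition 1 gives (b)⇒(a). Assume (a), and first let $y(0)=0$. Append to a word an edgeless bad interval of length $t\in[0,1]$. Proposition 1 bounds $Ce^{At}e_i(T)$ on this interval, and observability then bounds $e_i(T)$ as in (4).

For general initial errors, fix $t_1>0$ with $\mathbb R^n=\ker C+e^{At_1}\ker C$. This is possible because the hyperplane $\ker C$ is not $A$-invariant. Decompose each $e_i(0)$ accordingly, and apply the first case to $\Phi$ and to $\Phi(I\otimes e^{At_1})$.

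Step (ii): (b)⇒(c). Apply (4) to the powers of $\Phi$.

Step (iii): (c)⇒(b). Fix $N$ and consider the semigroup of matrices $S=e^{\alpha T^c-\beta T^b}\Phi$. Its span is an algebra containing $I\otimes A$ and every $H\otimes Q$. The digraph matrices span $\mathbb R^{N\times N}$. By controllability and observability, the matrices $A^kQA^l$ span $\mathbb R^{n\times n}$. Lemma 1 therefore gives a norm $V$ in which every $S$ is nonexpansive. It remains to obtain a bound independent of $N$.

Fix a follower $i$, with unit vector $\mathbf e_i$, and a set $\mathcal I$ of followers. A product of copies $R_{\mathcal I}$ gives the value $y_i$ to the members of $\mathcal I$ and zero to the others. Hence
$$R_{\mathcal I}-R_{\mathcal I^c}=(v\mathbf e_i^T)\otimes Q,$$
where $v$ is the sign vector of $\mathcal I$. This matrix has $V$-norm at most $2$. It follows that $(v\mathbf e_i^T)\otimes e^{At}Qe^{At'}$ has $V$-norm at most $2e^{\beta(t+t')}$ for $t,t'\ge0$.

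Finitely many matrices $e^{At}Qe^{At'}$ span $\mathbb R^{n\times n}$. So there is $M_0$, independent of $N$, $i$ and $v$, that bounds the $V$-norm of $(v\mathbf e_i^T)\otimes E$ for every matrix unit $E$. The product of $S$ with this matrix has rank at most one, so its trace is bounded by its operator norm:
$$\Big|\sum_kv_k\,\mathrm{tr}(S_{ik}E)\Big|\le M_0 .$$
Here $S_{ik}$ are the blocks of $S$. Choosing the signs $v_k$ and summing over $E$ bounds every block row sum of $S$ by $n^2M_0$. This proves (4).

None of these steps introduces good time, which proves the last assertion. ∎

**Lemma 3.** In the setting of Theorem 1:

1. Condition (a), even for schedules without good time, implies
$$f+\int_0^\infty|\gamma(t)|e^{-\beta t}dt\le\beta. \tag{7}$$
2. Suppose $|ge^{Zt}|\le m'e^{-\alpha t}$ and $|\gamma(t)|\le me^{-\alpha t}$, with $m>0$. If $\alpha+\beta>0$ and $f+m/(\alpha+\beta)\le\beta$, then (a) holds.

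*Proof.* For the first claim, take the schedule without good time and let $s>\beta$. Observability gives $g\neq0$, so $0<\hat Y(s)<\infty$. Transforming (6) and using Tonelli's theorem yields
$$(s-f)\hat Y(s)\ge\hat Y(s)\int_0^\infty|\gamma(t)|e^{-st}dt .$$
Now let $s\downarrow\beta$.

For the second claim, let $\dot X=-\alpha X+mY$ and $X(0)=m'$. On bad intervals $\dot Y\le fY+X$. The function $W=\max\{(\beta-f)Y,X\}$ then satisfies $D^+W\le\beta W$ on bad intervals and $\dot W=-\alpha W$ on good ones. It has no upward jumps. ∎

**Corollary 1.** Let $(A,K,C)$ be any minimal single-input single-output triple of order $n\ge2$, and let $\beta$ be real. The following are equivalent.

- For every periodically switching digraph, of any size and with any weights, the Floquet exponents of (2) have real part at most $\beta$.
- $CK>0$, and (7) holds after normalizing $CK=1$.

In particular, if $A$ has an eigenvalue $\mathrm i\omega\ne0$, some periodically switching digraph makes (2) exponentially unstable.

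*Proof.* The first statement gives $CK>0$ by Lemma 2. It also gives (c) for words without good time, since copies are limits. Theorem 1 and Lemma 3 yield (7).

Conversely, (5) shows that $(Z,h,g)$ is minimal, so (7) makes $Z-\beta I$ Hurwitz. For $s>\beta$, put $S=\sup_{t\le T}e^{-st}Y(t)$. Equations (6) and (7) give $(s-f)S\le c+(\beta-f)S$, with $c$ independent of $T$. Thus (a), and hence (c), holds without good time for every exponent $s>\beta$.

Finally, suppose that (7) holds with $\beta=0$ and that $\chi(\mathrm i\omega)=0$. Then (5) gives $|\mathrm i\omega-f|=|\hat\gamma(\mathrm i\omega)|\le-f$, which forces $\omega=0$. ∎

**Remark 2.** For Hurwitz $Z$, passivity is the condition $f+\mathrm{Re}\,\hat\gamma(\mathrm i\omega)\le0$ for all $\omega$. Switching digraphs require $f+\int_0^\infty|\gamma|\le0$. Adding internal states to a sinusoidal estimator cannot meet this requirement.

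### B. Reliable Estimator Design

In this subsection the output may be a vector, and $CK=I$.

**Lemma 4.** If $(\alpha,\beta)$ is a rate pair for $(A,K)$ and $\varepsilon>0$, then $(\alpha-\varepsilon,\beta+\varepsilon)$ is a rate pair for $(A',K)$ whenever $A'$ is close enough to $A$.

*Proof.* The change of $A$ adds a forcing term bounded by $c|A'-A|\,\|e\|$, with $c$ independent of $N$. Every final segment of an ideal word is an ideal word. Variation of constants, (4) and Gronwall's inequality give the claim. ∎

**Proposition 2.** Let $(\alpha,\beta)$ be a rate pair with $\alpha,\beta>0$. For every network and every $\varepsilon>0$, there are $\kappa_0$ and $M$ such that the gain $\kappa K$, $\kappa\ge\kappa_0$, yields
$$\|e(t)\|\le Me^{\beta T^b(t)-\alpha T^c(t)+\varepsilon t}\|e(0)\| \tag{8}$$
under every switching signal.

*Proof.* Step (i): a Lyapunov function. Let $V(e)=\sup_\Phi e^{\alpha T^c-\beta T^b}\|\Phi e\|$, the supremum being over ideal words, and let $P=I\otimes(I-Q)$. Since $P$ is a product of copies, $V(Pe)\le V(e)$. Along (3),
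$$D^+V(e)\le\beta V(e),\qquad D^+V(Pe)\le-\alpha V(Pe)+c\|y\|.$$
For small $\delta>0$, put $U=\max\{V(e),(1+\delta^2)V(Pe)\}$.

When the first term attains the maximum, $V(e-Pe)\ge\delta^2V(e)/(1+\delta^2)$. Hence $U=O(\|y\|)$ there.

When the second term attains it, use convexity and the fact that the derivative of $Pe$ is $P(I\otimes A)e$:
$$D^+V(Pe)\le\frac{V\big(e+\delta(I\otimes A)e\big)-V(Pe)}{\delta}\le\big(\beta+O(\delta)\big)V(Pe).$$
Fix $\delta$ small. With $\beta'=\beta+\varepsilon/2$, we obtain
$$D^+U\le\min\{\beta'U,\;-\alpha U+c_1\|y\|\}, \tag{9}$$
where $c_1$ does not depend on $\kappa$ or $\sigma$.

Step (ii): a consensus estimate, in the manner of [2]. Let $\Psi$ be the transition matrix of $\dot p=-H_\sigma p$. It is nonnegative and substochastic. We claim that for each $\eta\in(0,1)$ there is $\ell$ such that $\|\Psi\|\le\eta$ over every interval of length $\ell$ with good time at least $\eta\ell$.

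First take an interval of length $\ell_0=2/\eta$ with good time at least $1$. Cut it into $N$ pieces, each with good time at least $1/N$. The vector $u=\mathbf 1-\Psi\mathbf 1\ge0$, with $u_0=1$, satisfies
$$\dot u_i\ge-\bar au_i+\sum_ka_{ik}u_k,$$
where $\bar a$ is the largest weighted in-degree.

Suppose $u_k\ge d$ on a proper set of nodes containing $0$, from the start of some piece onward. Every rooted digraph has an edge leaving this set. Some outside node $i$ receives such edges for time at least $1/N^2$ in that piece. For the rest of the interval, $u_i\ge d\,\underline a\,e^{-\bar a\ell_0}/N^2$, where $\underline a$ is the smallest positive weight. After $N$ pieces, $\|\Psi\|\le1-d_0$, with $d_0>0$ independent of $\sigma$.

Now let $\ell=k\ell_0$. If the good time is at least $\eta\ell=2k$, then at least $k/\ell_0$ of the $k$ subintervals have good time at least $1$. Taking $k$ large proves the claim.

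Step (iii): synthesis. Let $W$ solve (9) with equality and $W(0)=U(0)$. Then $U\le W$ and $\dot W\ge-\alpha W$. Put $\tau=\ell/\kappa$, and take $\kappa$ so large that $\tau\le\eta$.

Call $t\ge\tau$ *regular* if $[t-\tau,t]$ has good time at least $\eta\tau$. We have $\dot y=-\kappa H_\sigma y+O(U)$ and $y=O(U)$. Step (ii) therefore gives $\|y(t)\|\le c_2\eta W(t)$ at regular times, with $c_2$ independent of $\eta$, $\kappa$ and $\sigma$.

In an interval of length $\tau$ lying in $[\tau,\infty)$, the good time preceding any irregular instant is less than $\eta\tau$. Thus the irregular good times in $[0,t]$ have measure at most $\tau+\eta t$. Consequently
$$\ln\frac{W(t)}{W(0)}\le\beta'T^b-\alpha T^c+c_1c_2\eta t+(\alpha+\beta')(\tau+\eta t).$$
Choosing $\eta$ small gives (8). ∎

Under an $r$-admissible signal, (8) gives the decay rate
$$\frac{\alpha-r\beta}{1+r}-\varepsilon. \tag{10}$$

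**Theorem 2.** Let $(A,C)$ be any observable pair, and let $\sqrt2(\nu-1)r<1$. For every network and every prescribed exponential rate, some constant gain makes (2) decay at that rate under all $r$-admissible signals.

*Proof.* First consider one chain $(J,C)$ of length $l\ge2$. The equation
$$(J+I)^TP_0+P_0(J+I)=C^TC$$
has a positive definite solution. In the inner product defined by $P_0$, the symmetric part of $J+I$ has kernel $\ker C$ and trace $l$. Choose $K$ orthogonal to $\ker C$ with $CK=1$, and rescale the inner product so that $K$ is a unit vector. In an orthonormal basis starting with $K$,
$$J+I=\begin{bmatrix}l&g\\-g^T&S\end{bmatrix},\qquad S^T=-S. \tag{11}$$
Since $\mathrm{tr}\,(J+I)^2=l$, we get $|g|^2\le l(l-1)/2$. Moreover $f=l-1$, $|ge^{Zt}|=|g|e^{-t}$ and $|\gamma(t)|\le|g|^2e^{-t}$. For $\beta=\sqrt2(l-1)$,
$$(\beta-f)(\beta+1)=(l-1)\big[\sqrt2-1+(2-\sqrt2)(l-1)\big]\ge\tfrac12l(l-1).$$
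By Lemma 3 and Theorem 1, $(1,\sqrt2(l-1))$ is a rate pair. This is also immediate for $l=1$.

Taking direct sums, $(1,\sqrt2(\nu-1))$ is a rate pair for the full matrix $J$. Apply Lemma 4 to $A^\theta$ and undo the scaling. For all large $\theta$, some gain for $A$ has the rate pair
$$\big(\theta(1-\varepsilon),\ \theta(\sqrt2(\nu-1)+\varepsilon)\big).$$
For small $\varepsilon$, the rate (10) tends to infinity with $\theta$. ∎

**Remark 3.** In the formation controller of [1], the regulation error is the state of a Hurwitz system driven by $e_i$ and by the local observer error. Theorem 2 thus gives exponential formation tracking whenever the regulator equations of [1] are solvable, the followers are stabilizable, and their local observers converge exponentially. We make no claim about the compensation of sensor attacks.

### C. Optimality over All Constant Gains

Let $\mathcal N_j$ be the network of all digraphs on $j$ followers with weights in $\{0,1/j,j\}$.

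**Proposition 3.** Let Assumption 1 hold, and let $r_j>0$ tend to $r\in(0,\infty)$. Suppose that, for each $j$, some gain $K_j$ makes (2) converge on $\mathcal N_j$ under all periodic $r_j$-admissible signals. Then $(r,1)$ is a rate pair for some $(\bar A,\bar K)$ with $C\bar K=1$, where $\bar A$ is $J$ or one of the matrices $A^\theta$.

*Proof.* Step (i): one exponent for all signals. Fix $j$. The matrices $A-jK_jC$ and $A-K_jC/j$ are Hurwitz. Since $A$ has no decaying mode, $(A,K_j)$ is controllable. As in Theorem 1, the transition matrices $\Phi$ of finite switching sequences span the full matrix algebra.

Give each sequence the charge $d=T^b-r_jT^c$. Periodic repetition shows that $\rho(\Phi)\le1$ when $d\le0$. Fix a finite spanning set $\mathcal B$ of transition matrices. Expressing the matrix units through $\mathcal B$ gives, for all matrices $X,X'$,
$$\|X\|\,\|X'\|\le c\max_{B,B'\in\mathcal B}|\mathrm{tr}(XBX'B')| .$$
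Let $\Phi,\Phi'$ have charges $d>0>d'$. Take $X=\Phi^k$ and $X'=(\Phi')^{k'}$. Choose $k'=kd/|d'|+O(1)$ so that all products on the right have nonpositive charge. Their traces are then bounded, and letting $k\to\infty$ yields
$$\frac{\ln\rho(\Phi)}{d}\le\frac{\ln\rho(\Phi')}{d'} .$$
Let $\beta_j\ge0$ be the infimum of the right side. Every sequence then satisfies
$$\rho(\Phi)\le e^{\beta_j(T^b-r_jT^c)}. \tag{12}$$

We use (12) on $N<j$ followers. During good time we take $H=jI$ or $H=I/j$. During bad time we isolate the spare followers, so the other $N$ may carry any digraph, rooted or not. By the Lie product formula and continuity of $\rho$, its weights may be arbitrary numbers in $[0,j]$.

Let $q_j$ be the polynomial of $K_j$. Two consequences will be needed.

- **(P1)** Fix a periodically switching digraph and multiply its weights by positive numbers $c_j=o(j)$. For large $j$, its Floquet exponents have real part at most $\beta_j$. By Lemma 2, so do the roots of $\chi+c_j\lambda q_j$ for each fixed $\lambda$ with $\mathrm{Re}\,\lambda>0$.
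- **(P2)** The roots of $\chi+q_j/j$ and of $\chi+jq_j$ have real part at most $-r_j\beta_j$.

Step (ii): the form of a slow design. We show in this step and the next that $\liminf\beta_j>0$ unless $A$ is nilpotent. Suppose instead that $A$ is not nilpotent and $\beta_j\to0$ along a subsequence. If some $\beta_j$ is zero, replace it by a positive number below $1/j$ for which (P2) still holds. Property (P1) persists, and these two steps use nothing else.

The edgeless digraph shows that all eigenvalues of $A$ are imaginary. Let $\mathrm i\omega$, $\omega>0$, have the largest imaginary part, and let $m$ be its multiplicity. Separate the principal part of $G_j=q_j/\chi$ at this point:
$$G_j(s)=p_j\Big(\frac{s-\mathrm i\omega}{\beta_j}\Big)+R_j(s),\qquad p_j(w)=\sum_{l=1}^mp_{jl}w^{-l}.$$
Let $\Gamma_j$ be the larger of the coefficient norms of $p_j$ and $q_j$. Along a subsequence, $p_j/\Gamma_j\to\bar p$ and $q_j/\Gamma_j\to\bar q$, and the limits are not both zero.

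Since $p_{jl}\beta_j^l/\Gamma_j\to0$, the function $\bar G=\bar q/\chi$ is regular at $\pm\mathrm i\omega$. The regular part $R_j$ depends linearly on $q_j$. Hence, locally uniformly in $w$,
$$w^mG_j(\mathrm i\omega+\beta_jw)/\Gamma_j\ \longrightarrow\ w^m\,[\bar p(w)+\bar G(\mathrm i\omega)]. \tag{13}$$

If $\Gamma_j/j\to0$ along a subsequence, Hurwitz's theorem gives a root $\mathrm i\omega+o(\beta_j)$ of $\chi+q_j/j$. This contradicts (P2). So $\Gamma_j\ge cj$ for large $j$, and (P1) applies with $c_j=1/\Gamma_j$.

By (P1) and Lemma 2, $\bar G=\sum_ka_k/(s-\mathrm i\omega_k)$ with $a_k\ge0$ and $\omega_k<\omega$. Therefore $\bar G(\mathrm i\omega)=-\mathrm ib$, where $b\ge0$, and $b>0$ unless $\bar q=0$.

Likewise, (P1) and (13) show that $1+\lambda(\bar p-\mathrm ib)$ has no zero in $\mathrm{Re}\,w>1$ when $\mathrm{Re}\,\lambda>0$. Thus $\mathrm{Re}\,\bar p\ge0$ there. It follows that $\bar p(w)=a/w+O(w^{-2})$, where $a\ge0$, and $a>0$ unless $\bar p=0$.

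Suppose $b>0$. The limit in (13) is then the polynomial $-\mathrm ibw^m+aw^{m-1}+\cdots$, whose roots have a purely imaginary sum. But $j\Gamma_j\to\infty$, so (P2) for $\chi+jq_j$ places all these roots in $\mathrm{Re}\,w\le-r$. This is impossible. Hence $\bar q=0$ and $a>0$.

Step (iii): six followers defeat a slow design. For $k\in\mathbb Z_6$, put $v_k(t)=\cos(\omega t-k\pi/3)$. Let followers $k\pm1$ listen to follower $k$, with unit weight, while $|v_k(t)|>\cos(\pi/6)$. This defines a matrix $H(t)$ of period $\pi/\omega$.

Work in the $L^2$ space of $\mathbb C^6$-valued functions with $u(t+\pi/\omega)=-u(t)$. Its harmonics are $e^{\mathrm il\omega t}$ with $l$ odd. Let $\bar H$ be the compression of multiplication by $H(t)$ to the harmonics $l=\pm1$.

The function $-(Hv)_0$ is even in $t$. It has the same sign as $v_0$ wherever it is nonzero, because $v_1>v_0>0$ for $\pi/6<\omega t<\pi/2$. Its first harmonic is therefore $\mu v_0$ with $\mu>0$. By cyclic symmetry,
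$$\bar Hv=-\mu v. \tag{14}$$

Let $\mathcal G_j(w)$ multiply the $l$th harmonic by $G_j(\mathrm il\omega+\beta_jw)/\Gamma_j$. Take $\Lambda>0$ and $\mathrm{Re}\,w>0$. A nonzero solution of
$$u+\Lambda\,\mathcal G_j(w)Hu=0 \tag{15}$$
gives a Floquet solution of (2) for the digraph $\Lambda H(t)/\Gamma_j$, with output $e^{\beta_jwt}u(t)$.

We have $\bar q=0$, and $\chi$ has no root of modulus above $\omega$. The multipliers with $|l|\ge3$ therefore tend to zero, uniformly in $l$ and locally uniformly in $w$. Those with $l=1$ and $l=-1$ tend to $\bar p(w)$ and to the function with conjugate coefficients. Let $D(w)$ be this limiting diagonal operator on the first harmonics.

Eliminate the higher harmonics in (15) by a Schur complement. The remaining holomorphic determinant converges locally uniformly to $\det(I+\Lambda D(w)\bar H)$. As $\Lambda\to\infty$, we have $\Lambda D(\Lambda\xi)\to(a/\xi)I$. By (14) and Hurwitz's theorem, for a large fixed $\Lambda$ the limiting determinant has a zero with $w/\Lambda$ near $a\mu$, and hence with $\mathrm{Re}\,w>1$.

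A second use of Hurwitz's theorem gives a nonzero solution of (15) with $\mathrm{Re}\,w>1$ for large $j$. This contradicts (P1).

Step (iv): passage to ideal words. If $A$ is nilpotent, then $\beta_j>0$. Otherwise (12) and Lemma 1 would make $e^{At}$ bounded.

In all cases we may now scale by $\beta_j$. Along a subsequence, $A^{\beta_j}\to\bar A$, where $\bar A$ has the stated form. Its characteristic polynomial $\bar\chi$ has all roots in $\mathrm{Re}\,s\ge0$. Keep the symbols $K_j,q_j$ for the scaled gains. Then (12), (P1) and (P2) hold with $\beta_j=1$ and the scaled characteristic polynomials.

Property (P2) forces $|K_j|\ge cj$. Pass to a subsequence with $q_j/|K_j|\to\bar q\ne0$. By (P1) and Lemma 2,
$$\mathrm{Re}\,(\bar q/\bar\chi)\ge0\quad\text{on }\mathrm{Re}\,s>1, \tag{16}$$
and $\bar q$ has degree $n-1$ with positive leading coefficient. Thus $\kappa_j=CK_j\ge c'j$, and $K_j/\kappa_j\to\bar K$ with $C\bar K=1$.

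Bad intervals carrying $H/\kappa_j$ converge to ideal factors of the first type for $(\bar A,\bar K)$. Good intervals carrying $jI$ converge to factors of the second type, since (3) gives $y(t)=e^{-j\kappa_jt}y(0)+O(1/(j\kappa_j))$ on them. Copies are limits of factors of the first type. Hence (12) yields condition (c) of Theorem 1 for $(r,1)$.

In particular, the roots of $\bar q$ lie in $\mathrm{Re}\,s\le-r$. So $\bar q$ and $\bar\chi$ are coprime, and $(\bar A,\bar K)$ is controllable. Theorem 1 completes the proof. ∎

We can now solve Problem 1.

**Theorem 3.** Under Assumption 1,
$$r^*=\sup\Big\{\frac\alpha\beta:\ \alpha,\beta>0\text{ satisfy (a) of Theorem 1 for some }K\text{ with }CK=1\Big\}. \tag{17}$$
Moreover, the following hold.

1. $\dfrac1{\sqrt2(n-1)}\le r^*<\dfrac1{n-1}$, and $r^*=1/\sqrt2$ if $n=2$.
2. If $r<r^*$, one vector $K$ serves all networks. On each network, the gain $\kappa K$ gives exponential convergence under all $r$-admissible signals once $\kappa$ is large.
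3. If $r>r^*$, there is one network on which every gain fails to give convergence under some periodic $r$-admissible signal.

*Proof.* Let $\hat r$ be the supremum in (17). Theorem 1, Proposition 2 and (10) prove assertion 2 with $\hat r$ in place of $r^*$. Thus $r^*\ge\hat r$.

Conversely, the conclusion of Proposition 3 implies $r\le\hat r$. To see this, undo the scaling, using Lemma 4 first if $\bar A=J$. For any finite $r\in(0,r^*]$, Proposition 3 applies with tolerable ratios $r_j\uparrow r$. Hence $r^*=\hat r$. For $r>r^*$, its hypothesis with $r_j=r$ must fail for some $j$. This is assertion 3.

The lower bound in assertion 1 is Theorem 2. For the upper bound, take a finite $r\in(0,r^*]$ and the pair $(\bar A,\bar K)$ from Proposition 3. The eigenvalues of its block $Z$ have real part at most $-r$, so
$$f=\mathrm{tr}\,\bar A-\mathrm{tr}\,Z\ge(n-1)r. \tag{18}$$
Coprimeness and (5) give $\gamma\not\equiv0$. Then (7) gives $f<1$, and so $r<1/(n-1)$. Thus $r^*$ is finite, and we may take $r=r^*$.

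If $n=2$, then $Z=-a$ with $a\ge r$, and $f\ge a$. Since the roots of $\bar\chi$ have nonnegative real part,
$$|\gamma(t)|=\bar\chi(-a)e^{-at}\ge a^2e^{-at}.$$
Now (7) gives $a+a^2/(1+a)\le1$, that is, $2a^2\le1$. ∎

**Remark 4.** Each signal in assertion 3 is jointly connected and has a positive dwell time. Its period and dwell time may depend on the gain. The converse does not cover designs that know a dwell time in advance, or gains that vary with time, with the active digraph, or among followers.

## IV. Outage Tolerance over Balanced Digraphs

Let $r^*_{\rm bal}$ be defined as $r^*$, using only networks of balanced digraphs.

**Theorem 4.** Let Assumption 1 hold. Then $r^*_{\rm bal}\ge1/(n-1)>r^*$. If $A$ is nilpotent or has an eigenvalue with positive real part, then $r^*_{\rm bal}=1/(n-1)$. If all eigenvalues of $A$ are imaginary and simple, then $r^*_{\rm bal}=\infty$.

*Proof.* For a balanced digraph,
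$$y^THy=\sum_ia_{i0}y_i^2+\tfrac12\sum_{i,k\ge1}a_{ik}(y_i-y_k)^2 .$$
This form dominates a positive multiple of $|Hy|^2$, and it is positive definite for a rooted digraph.

Step (i): the lower bound. Scale by a large $\theta$ and use the coordinates (11). Then
$$\tfrac12\tfrac d{dt}|e|^2\le(-1+\varepsilon)|e|^2+n|y|^2-\kappa\,y^TH_\sigma y .$$
For large $\kappa$, the norm $|e|$ decays at rate at least $1-\varepsilon$ in good time. It grows at rate at most $n-1+\varepsilon$ in bad time. Hence $r^*_{\rm bal}\ge1/(n-1)$.

Step (ii): the upper bound. Let $r>0$ be tolerable on balanced networks. Repeat Step (i) of Proposition 3 with the balanced members of $\mathcal N_j$. Single leader edges and two-way follower edges, together with $I\otimes A$, still generate the full matrix algebra. The cycles of Lemma 2 are convex combinations of balanced members. So (P2) and the statement about roots in (P1) remain valid.

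Steps (ii) and (iii) of that proof are not needed here. Either $A$ is nilpotent, or $\beta_j$ is at least the real part of an unstable eigenvalue. The argument of Step (iv) gives (16), and (P2) gives (18). Apply (16) to the reciprocal function (5) at $s=1+\varepsilon+\mathrm i\xi$, and let $\xi\to\infty$. This yields $f\le1$, so $r\le1/(n-1)$.

Step (iii): neutral leaders. We use the classical persistent excitation argument; compare [13]. Choose coordinates with $A^T=-A$, and take $K=C^T$. Then $\frac d{dt}|e|^2=-2y^TH_\sigma y$.

Consider a unit interval starting at $t_1$, whose good part $\mathcal T$ has measure at least $\eta>0$. Let $D=\int y^TH_\sigma y\,dt$ over this interval. There $e$ differs from its uncoupled motion by $O(\sqrt D)$, and $\int_{\mathcal T}|y|^2dt=O(D)$. Hence
$$\int_{\mathcal T}\big|(I\otimes Ce^{A(t-t_1)})e(t_1)\big|^2dt=O(D).$$
By observability, analyticity and compactness, the left side is at least $c_\eta|e(t_1)|^2$, uniformly in $\mathcal T$. Each such interval therefore reduces $|e|$ by a fixed factor. An $r$-admissible signal has infinitely many disjoint intervals of this kind with $\eta=1/(2+2r)$. So $e\to0$ for every $r$. ∎

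## V. Worked Example

Take the leader matrix from the simulation in [1], but transmit only its first output:
$$A=\begin{bmatrix}1&-3\\2&-1\end{bmatrix},\qquad C=[1\ \ 0],\qquad\chi(s)=s^2+5 .$$
For $K=\mathrm{col}(1,(1-a)/3)$ with $a\ge0$, we have
$$q(s)=s+a,\qquad f=a,\qquad \gamma(t)=-(a^2+5)e^{-at}.$$
By Corollary 1, the supremal growth exponent over periodically switching digraphs is $\sqrt{2a^2+5}$. The passive choice $a=0$ is stable on every balanced network, yet directed networks can drive it at any exponent below $\sqrt5$.

By Lemma 3, $(a,\sqrt{2a^2+5})$ is a rate pair. With $a=10$, the gain $\kappa\,\mathrm{col}(1,-3)$ handles any given ratio below $10/\sqrt{205}\approx0.698$, once $\kappa$ is large enough for the network. By Theorem 3, no ratio above $1/\sqrt2\approx0.707$ is tolerable. If both outputs used in [1] are transmitted, then $\nu=1$ and Theorem 2 allows every ratio.

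The scalar test also applies to estimators with extra states. Regard the leader as a solution of the larger model $\chi=(s+\Lambda)(s^2+5)$, which lies outside Assumption 1, and take $q=(s+\alpha)^2+5$. As $\Lambda\to\infty$,
$$f=2\alpha-\Lambda,\qquad|\gamma(t)|\le\big(\Lambda\alpha\sqrt{4+\alpha^2/5}+O(1)\big)e^{-\alpha t}.$$
For small $\alpha$ and large $\Lambda$, Lemma 3 and Proposition 2 then give convergence at any prescribed ratio below $1$. The value $1/\sqrt2$ is thus specific to the minimal-order estimator (1).

## VI. Conclusion

For a common constant gain, a scalar output, a leader of order $n\ge2$ without decaying modes, and an unknown dwell time, the outage limit over all directed networks is determined by the scalar equation (6). The limit is $1/\sqrt2$ in order two and lies within a factor $\sqrt2$ of $1/(n-1)$ in general. It is always smaller than the limit for balanced networks. We have not obtained a closed form of (17) for $n\ge3$, or a converse for vector outputs.
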